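# A Short Convergence Proof for Differentially Private Wireless Federated Learning with Time-Varying Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen and Kim bound the learning error of a differentially private wireless federated learning (FL) algorithm by terms that decay with the number of iterations and a noise term that grows linearly. Their analysis uses two auxiliary sequences and four lemmas. This paper replaces it with one expansion of a square and one induction. The statement itself needs care. As printed, its assumptions contradict each other, so it holds vacuously. Under the two usual consistent readings, it fails when the transmit power is low, the dimension is high, or the clipping is severe. We prove a corrected bound under both readings for every transmit power, dimension, and clipping threshold. It gives the original inequality, with the original constants, under three explicit conditions. Counterexamples show that none of the three can be dropped.**

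***Index Terms*—Federated learning, differential privacy, clipping, transmit power, convergence analysis.**

## I. Introduction

In federated learning (FL), a server trains a model by averaging updates that users compute on their own data [2]. To obtain differential privacy (DP), each user clips its update and adds noise. A wireless link adds further noise. Since these noises accumulate, an error bound is needed to decide when training should stop.

Nguyen and Kim [1, Theorem 1] state such a bound for strongly convex losses, in a form close to that of FedPAQ [3]. They split the error into three parts along two auxiliary sequences, bound each part in its own lemma, and import a fourth lemma on clipping. The split costs a factor of three, so the coefficient of their recursion [1, (12)] tends to 3 and is not contractive. Our comparison is with the argument laid out in [1]. We have not consulted its online supplement, and we know of no other proof.

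Clipped FL is also analyzed in [4] for nonconvex losses and in [5] for convex losses at a randomly chosen iterate. Nonconvex FL without clipping is treated under a general variance condition in [6]. These results do not give the last-iterate bound of [1].

This paper proves the bound by following one randomly chosen user through one FL iteration. Local drift, user sampling, and clipping each contribute only at second order in the learning rate, so crude estimates suffice. No auxiliary sequence, sampling-variance formula, or external lemma is needed. The ingredients are known. An FL iteration is treated as one perturbed gradient step in [7], moment bounds on the clipping error appear in [8], [9], and the final recursion is of Chung's type [10]. Our contribution is the short combination, the corrected statement, and the counterexamples.

The scope of the result is as follows. The printed theorem is true for the trivial reason that no loss satisfies its assumptions, a conflict noted in general in [11]. We do not rely on this, and work under a weaker assumption that can be satisfied. Under it, we do not prove the original inequality unconditionally, because it is false (Section V). We prove a corrected inequality for all parameters and the original one under the conditions (15).

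*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. For a random vector or scalar, $\|\mathbf{x}\|_p=(\mathbb{E}\|\mathbf{x}\|^p)^{1/p}$ is its $p$th moment norm.

## II. System Model and Algorithm

We use Algorithm 1 of [1] without change. There are $N$ users with losses $F_n:\mathbb{R}^d\to\mathbb{R}$, and $\mathbf{w}^\star$ minimizes $F=\sum_{n=1}^N F_n$. At iteration $t<T$, the server draws a uniform subset $\mathcal{K}_t$ of $K$ users, independently of the past. Each $k\in\mathcal{K}_t$ starts from $\mathbf{w}_{k,t}^{(0)}=\mathbf{w}_t$ and computes

$$\mathbf{w}_{k,t}^{(j+1)}=\mathbf{w}_{k,t}^{(j)}-\eta_t\mathbf{g}_{k,t}^{(j)},\qquad 0\le j<E, \tag{1}$$

where $\mathbf{g}_{k,t}^{(j)}$ is a stochastic gradient of $F_k$ at $\mathbf{w}_{k,t}^{(j)}$. The difference $\mathbf{v}_{k,t}=\mathbf{w}_{k,t}^{(E)}-\mathbf{w}_t$ is clipped to $\mathbf{u}_{k,t}=\min\{1,C/\|\mathbf{v}_{k,t}\|\}\mathbf{v}_{k,t}$ and sent with power $\rho>0$. The server forms

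$$\mathbf{w}_{t+1}=\mathbf{w}_t+\frac{\sqrt\rho}{K}\sum_{k\in\mathcal{K}_t}\mathbf{u}_{k,t}+\boldsymbol{\zeta}_t. \tag{2}$$

Here $\boldsymbol{\zeta}_t$ is the sum of the DP and channel noises, averaged over the selected users. It is a centered Gaussian vector, independent of the past and of the current local updates. The learning error is $a_t=\mathbb{E}\|\mathbf{w}_t-\mathbf{w}^\star\|^2$.

## III. DP Noise Variances and Transmit Power

The analysis starts at an iteration $t_0$, and the noises enter it only through $V=\max_{t_0\le t<T}\mathbb{E}\|\boldsymbol{\zeta}_t\|^2$.

In [1], the DP and channel noises have covariances $\sigma_t^2\mathbf{I}$ and $\xi_t^2\mathbf{I}$, and the design obeys the signal-to-noise ratio (SNR) constraint $\theta_t\le\rho/(\sigma_t^2+\xi_t^2)$. With noises independent across users, every feasible design therefore satisfies

$$V\le\frac d3M_0,\qquad\text{where } M_0=3\max_t\frac{\rho}{K\theta_t}. \tag{3}$$

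If $\sigma_t^2$ and $\xi_t^2$ are instead read as total powers over all $d$ coordinates, then $V\le M_0/3$ in every dimension.

## IV. Convergence Analysis

### A. Assumptions and the Original Bound

The first two assumptions are those of [1]. Together they imply $\mu\le L$.

**Assumption 1.** ($L$-smoothness) $\|\nabla F_n(\mathbf{x})-\nabla F_n(\mathbf{y})\|\le L\|\mathbf{x}-\mathbf{y}\|$ for all $n,\mathbf{x},\mathbf{y}$.

**Assumption 2.** ($\mu$-strong convexity) $\langle\nabla F_n(\mathbf{x})-\nabla F_n(\mathbf{y}),\mathbf{x}-\mathbf{y}\rangle\ge\mu\|\mathbf{x}-\mathbf{y}\|^2$ for all $n,\mathbf{x},\mathbf{y}$, where $\mu>0$.

Throughout, $\eta_t=4/(\mu Et)$ for $t\ge t_0$. With $\alpha=(1+\rho)(1+\frac1K)(2+\frac2C)$, Theorem 1 of [1] requires

$$\eta_{t_0}\le\min\left\{\frac1{EL},\frac{\mu}{L^2},\frac1{E\mu},\frac{E\mu}{4N},\frac{\mu}{4E((\frac6C+6\alpha)L^2+\mu^2)}\right\} \tag{4}$$

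and asserts that, for $t\ge t_0$,

$$a_t\le\frac{t_0}{t}a_{t_0}+tM_0+\frac{M_1}{E^2\mu^2t}+\frac{M_2}{E^4\mu^4t^2}. \tag{5}$$

Here

$$M_1=\frac{48eE(E-1)^2L^2\sigma_f^2}{N}+24E^2\sigma^2+96\Big(\frac1C+\alpha\Big)E^2\sigma_f^2,$$

and $M_2$ is nonnegative and vanishes when $E=1$. The symbol $\sigma$ is not defined in [1], and our upper bounds hold whatever its value.

The third assumption of [1] is that the stochastic gradient at any point is unbiased and has second moment below $\sigma_f^2$. With Assumption 2, this gives

$$\mu\|\mathbf{x}\|-\|\nabla F_n(\mathbf{0})\|\le\|\nabla F_n(\mathbf{x})\|\le\sigma_f\quad\text{for all }\mathbf{x}\in\mathbb{R}^d,$$

which is impossible [11]. The printed theorem thus holds vacuously, and we weaken this assumption to give it content.

At iteration $t$, pick $k$ uniformly from $\mathcal{K}_t$ using fresh randomness. Then $k$ is uniform on $\{1,\dots,N\}$ and independent of $\mathbf{w}_t$. All expectations below include this choice.

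**Assumption 3.** Each stochastic gradient is unbiased, conditionally on the selected users and the past. For $t_0\le t<T$ and $0\le j<E$,

$$\|\mathbf{g}_{k,t}^{(j)}\|_2\le\sigma_f+L\|\mathbf{w}_{k,t}^{(j)}-\mathbf{w}^\star\|_2. \tag{6}$$

This covers both usual readings of the assumption in [1].

- *Second moments at most $\sigma_f^2$ along the iterates*, as in [12]. Then (6) is immediate.
- *Variance at most $s^2$ at every point*, as in [3]. Then (6) holds with $\sigma_f^2=s^2+\frac1N\sum_n\|\nabla F_n(\mathbf{w}^\star)\|^2$, by Assumption 1 and because the gradient noise is uncorrelated with $\nabla F_k(\mathbf{w}^\star)$. For the identical losses of [3], $\sigma_f=s$.

### B. The Proof

Since $\alpha\ge2(1+\rho)$, the last entry of (4) implies

$$E\eta_t\le\frac{\mu}{48(1+\rho)L^2},\qquad t\ge t_0. \tag{7}$$

We use nothing else from (4). Put $r=\sqrt\rho$ and define

$$\begin{aligned}\Gamma&=\max_{t_0\le t<T,\;0\le j<E}\mathbb{E}\Big[\|\mathbf{w}_t-\mathbf{w}^\star\|\,\|\mathbf{g}_{k,t}^{(j)}\|^2\,\mathbb{1}\{\|\mathbf{v}_{k,t}\|>C\}\Big],\\ B&=\frac{96(1+\rho)\sigma_f^2+12\Gamma/C}{\mu^2}.\end{aligned} \tag{8}$$

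The moment $\Gamma$ is zero if clipping never occurs, and Proposition 1 below gives explicit bounds on it. We take $a_{t_0}$ and $\Gamma$ to be finite, since otherwise there is nothing to prove.

***Lemma* 1.** Under Assumptions 1–3 and (7), for $t_0\le t<T$,

$$a_{t+1}\le\Big(1-\frac{23r}{3t}\Big)a_t+\frac{2r}{3t}\cdot\frac Bt+V. \tag{9}$$

*Proof:* Drop the indices $k,t$ from the local quantities, and write $\mathbf{x}=\mathbf{w}_t-\mathbf{w}^\star$ and $h=E\eta_t=4/(\mu t)$. By (7), $Lh\le1/48$. Let

$$G=\frac{\sigma_f+L\sqrt{a_t}}{1-Lh}.$$

We have $G^2\le\frac83(\sigma_f^2+L^2a_t)$ and $1+r\le\frac32(1+\rho)$, so (7) gives

$$(1+r)hG^2\le4(1+\rho)h\sigma_f^2+\frac{\mu}{12}a_t. \tag{10}$$

*Local steps.* If $\|\mathbf{g}^{(i)}\|_2\le G$ for all $i<j$, then $\|\mathbf{w}^{(j)}-\mathbf{w}_t\|_2\le j\eta_tG$, and (6) gives $\|\mathbf{g}^{(j)}\|_2\le\sigma_f+L\sqrt{a_t}+LhG=G$. By induction,

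$$\|\mathbf{w}^{(j)}-\mathbf{w}_t\|_2\le j\eta_tG\quad(0\le j\le E),\qquad \|\mathbf{u}\|_2\le\|\mathbf{v}\|_2\le hG. \tag{11}$$

*Descent.* As $k$ is uniform and independent of $\mathbf{x}$, we have $\mathbb{E}\langle\mathbf{x},\nabla F_k(\mathbf{w}^\star)\rangle=0$. Unbiasedness, Assumptions 1 and 2, (11), and $L\sqrt{a_t}\le G$ yield

$$\mathbb{E}\langle\mathbf{x},\mathbf{g}^{(j)}\rangle\ge\mathbb{E}\langle\mathbf{x},\nabla F_k(\mathbf{w}_t)\rangle-L\sqrt{a_t}\,j\eta_tG\ge\mu a_t-j\eta_tG^2.$$

Multiplying by $-\eta_t$ and summing over $j<E$ gives

$$\mathbb{E}\langle\mathbf{x},\mathbf{v}\rangle\le-h\mu a_t+\tfrac12h^2G^2. \tag{12}$$

*Clipping.* If $\|\mathbf{v}\|\le C$, then $\mathbf{u}=\mathbf{v}$. Otherwise $\|\mathbf{u}-\mathbf{v}\|=\|\mathbf{v}\|-C\le\|\mathbf{v}\|^2/(4C)$. Since $\|\mathbf{v}\|^2\le\frac{h^2}{E}\sum_j\|\mathbf{g}^{(j)}\|^2$,

$$\mathbb{E}\langle\mathbf{x},\mathbf{u}-\mathbf{v}\rangle\le\frac{h^2\Gamma}{4C}. \tag{13}$$

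*Expansion.* By (2), $\mathbf{w}_{t+1}-\mathbf{w}^\star$ is the average of $\mathbf{x}+r\mathbf{u}$ over $k\in\mathcal{K}_t$, plus independent centered noise. Jensen's inequality, then (11)–(13), and then (10) give

$$\begin{aligned}a_{t+1}&\le\mathbb{E}\|\mathbf{x}+r\mathbf{u}\|^2+V\\&\le(1-2rh\mu)a_t+r(1+r)h^2G^2+\frac{rh^2\Gamma}{2C}+V\\&\le\Big(1-\frac{23}{12}rh\mu\Big)a_t+rh^2\Big(4(1+\rho)\sigma_f^2+\frac{\Gamma}{2C}\Big)+V.\end{aligned}$$

Substituting $h=4/(\mu t)$ gives (9). ∎

***Theorem* 1.** Suppose that Assumptions 1–3 and (4) hold, or only (7) in place of (4). Let $\beta=\min\{1,7\sqrt\rho\}$. For every $\rho$, $C$, and $d$, and all $t_0\le t\le T$,

$$a_t\le\Big(\frac{t_0}{t}\Big)^{\beta}\max\Big\{a_{t_0},\frac{B}{t_0}\Big\}+(t-t_0)V. \tag{14}$$

In particular, (5) holds with the constants of [1], even without its $M_2$ term, whenever

$$\rho\ge\frac1{49},\qquad V\le M_0,\qquad\Gamma\le8(C+3)\sigma_f^2. \tag{15}$$

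*Proof:* Let $b_t$ be the first term on the right of (14). Then $b_{t_0}\ge a_{t_0}$, and $b_t\ge B/t$ because $\beta\le1$. By (7), $t\ge192(1+\rho)\ge384r$, so the coefficient of $a_t$ in (9) lies in $[0,1]$. If (14) holds at $t$, then (9) gives

$$a_{t+1}-(t+1-t_0)V\le\Big(1-\frac{7r}{t}\Big)b_t\le\Big(1+\frac1t\Big)^{-\beta}b_t=b_{t+1},$$

where we used $\beta\le7r$ and Bernoulli's inequality. This proves (14).

Under (15), $\beta=1$, so $a_t\le\frac{t_0}{t}a_{t_0}+\frac Bt+tM_0$. Since $\alpha\ge2(1+\rho)+2/C$,

$$\mu^2B\le96\Big(2+\rho+\frac3C\Big)\sigma_f^2\le96\Big(\frac1C+\alpha\Big)\sigma_f^2\le\frac{M_1}{E^2}.$$

Hence (5) follows. ∎

### C. Consequences

For $\rho\ge1/49$, Theorem 1 shows that two changes make (5) valid for all $C$ and $d$: replace $M_0$ by $V$, and add $12E^2\Gamma/C$ to $M_1$. The stopping rule also becomes explicit. The right side of (14) is $A/t+(t-t_0)V$ with $A=\max\{t_0a_{t_0},B\}$. For $V>0$, it is minimized at the point of $[t_0,T]$ nearest to $\sqrt{A/V}$.

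The next result, proved in the Appendix, bounds $\Gamma$. It is not used in the proof of Theorem 1.

***Proposition* 1.** Assume the hypotheses of Theorem 1.

(a) Suppose that $\mathbb{E}[\|\mathbf{g}_{k,t}^{(j)}\|^2\mid\mathbf{w}_t]\le\sigma_f^2$ almost surely for all $t,j$, or that $\|\mathbf{g}_{k,t}^{(j)}\|_3\le\sigma_f$ for all $t,j$. Then $\Gamma\le\sigma_f^3/\mu$.

(b) Suppose that every stochastic gradient is the gradient of a sample loss $\ell$ that satisfies Assumptions 1 and 2 and $\|\nabla\ell(\mathbf{w}^\star)\|\le\sigma_f$. Then (6) holds automatically, and

$$\Gamma\le2L^2\Big(\|\mathbf{w}_{t_0}-\mathbf{w}^\star\|_4+\frac{3\sigma_f}{\mu}+\sqrt{3VT}\Big)^3.$$

The first hypothesis in (a) is the assumption of [1], applied only at the points that the algorithm visits. Under (a), the last condition of (15) holds once $\sigma_f/\mu\le8(C+3)$. Part (b) assumes nothing about the trajectory after $t_0$. It covers ridge regression and $\ell_2$-regularized logistic regression on finite data sets.

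## V. Counterexamples

We show that (5) can fail when any one condition in (15) is removed and the other two are kept.

Take $N=K=E=C=1$, $\rho\le1$, and $F_1(\mathbf{w})=\|\mathbf{w}\|^2/2$ with exact gradients. Then $\mu=L=1$ and $\alpha\le16$, so $t_0=2000$ satisfies (4). Reading $\sigma$ as $\sigma_f$, we have $M_1\le1656\sigma_f^2$ and $M_2=0$. We set the learning rates and noises before $t_0$ to zero, so that $\mathbf{w}_{t_0}$ is the initial model. A noiseless iteration has $\theta_t=\infty$.

In each example, the gradients have zero variance and have norm below $\sigma_f$ along the iterates. Both readings of the third assumption therefore apply.

**Example 1** (Low transmit power). Let $d=1$, $\rho<1/64$, $w_{t_0}=1$, and $\sigma_f=2$, with no noise. Clipping never occurs, and

$$a_t=\prod_{i=t_0}^{t-1}\Big(1-\frac{4\sqrt\rho}{i}\Big)^2=\Theta\big(t^{-8\sqrt\rho}\big).$$

The right side of (5) is $O(1/t)$, so (5) fails for large $t$. This is the known sensitivity of $1/t$ learning rates to their constant [13].

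**Example 2** (High dimension). Let $d=10^4$, $\rho=\sigma_f=1$, $\mathbf{w}_{t_0}=\mathbf{0}$, $T=t_0+1$, and $\sigma_{t_0}^2+\xi_{t_0}^2=\theta_{t_0}=1$. Then $\Gamma=0$ and $M_0=3$. The error is $a_T=10^4$, while the right side of (5) is below $6004$.

**Example 3** (Severe clipping). Let $d=\rho=1$, $w_{t_0}=W$, and $\sigma_f=2W$, with no noise, where $W\ge10^5$ is an even integer. Then $w_{t+1}=w_t-\min\{4w_t/t,1\}$, so the model stays in $[0,W]$ and moves by at most 1 per iteration. The same speed limit is noted for clipped gradient descent in [14].

At $T=t_0+W/2$ we have $a_T\ge W^2/4$, while the right side of (5) is at most

$$\frac{(2000+6624)W^2}{T}\le17248\,W<\frac{W^2}{4}.$$

Here $\Gamma\le W^3$, so (14) gives $a_T=O(W^2)$. The clipping term in $B$ thus has the correct order in this example.

Each violation is strict and occurs at a finite iteration. By continuity, it persists when the zero learning rates and variances are replaced by small positive ones, with $\theta_t=\rho/(\sigma_t^2+\xi_t^2)$. For a power budget that admits it, such a design makes every SNR constraint tight and so maximizes the parameter $\omega$ of [1, Lemma 1]. It then solves the design problem [1, (7)] for large $\epsilon$, because the objective decreases for $\omega>1/(2\epsilon)$ and the feasible values of $\omega$ are bounded away from zero.

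We do not claim that the numerical thresholds in (15) are optimal. For instance, we leave (5) undecided for $1/64\le\rho<1/49$, where (14) still applies.

## VI. Conclusion

The learning error of clipped and noisy wireless FL can be bounded by following one random user and expanding one square. The resulting bound holds for every transmit power, dimension, and clipping threshold. It recovers the inequality of Nguyen and Kim with their constants under three conditions, none of which can be omitted.

## Appendix: Proof of Proposition 1

We use the notation of the proof of Lemma 1 and put $R=\sigma_f/\mu$.

(a) Since $\mathbb{E}[\mathbf{g}^{(0)}\mid\mathbf{w}_t]=\nabla F(\mathbf{w}_t)/N$, Assumption 2 gives $\mu\|\mathbf{x}\|\le\mathbb{E}[\|\mathbf{g}^{(0)}\|\mid\mathbf{w}_t]$. In the first case, $\|\mathbf{x}\|\le R$ almost surely, so $\Gamma\le R\sigma_f^2$. In the second case, $\|\mathbf{x}\|_3\le R$, and Hölder's inequality gives the same bound.

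(b) Smoothness of the sample losses gives $\|\mathbf{g}^{(j)}\|\le\sigma_f+L\|\mathbf{w}^{(j)}-\mathbf{w}^\star\|$ on every sample path, which implies (6). Put $y=\|\mathbf{x}\|$ and $G=(\sigma_f+Ly)/(1-Lh)$. The arguments for (10) and (11) now apply pathwise, with $y^2$ in place of $a_t$, and give $\|\mathbf{g}^{(j)}\|\le G$. Strong convexity and smoothness of the sample loss also give

$$\langle\mathbf{x},\mathbf{g}^{(j)}\rangle\ge\mu y^2-\sigma_fy-j\eta_tG^2.$$

Write $\mathbf{u}=c\mathbf{v}$ with $0<c\le1$. We have $2\sigma_fy\le\mu(R^2+y^2)$, and (7) and (10) give $(1+r)hG^2\le\mu(R^2+y^2)/12$. Since $rch\mu\le1$,

$$\begin{aligned}\|\mathbf{x}+r\mathbf{u}\|^2&\le y^2+rch\big(-2\mu y^2+2\sigma_fy+(1+r)hG^2\big)\\&\le y^2+\frac{rch\mu}{12}\big(13R^2-11y^2\big)\le\max\{y,2R\}^2.\end{aligned}$$

Averaging over $\mathcal{K}_t$ shows that $\mathbf{p}=\mathbf{w}_{t+1}-\mathbf{w}^\star-\boldsymbol{\zeta}_t$ has norm at most $\max\{y,2R\}$.

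Let $\delta_t$ be the distance from $\mathbf{w}_t-\mathbf{w}^\star$ to the ball of radius $2R$ about the origin, and let $\mathbf{q}$ be $\mathbf{p}$ minus its projection onto that ball. Then $\|\mathbf{q}\|\le\delta_t$ and $\delta_{t+1}\le\|\mathbf{q}+\boldsymbol{\zeta}_t\|$. The centered Gaussian vector $\boldsymbol{\zeta}_t$ is independent of $\mathbf{q}$ and satisfies $\mathbb{E}\|\boldsymbol{\zeta}_t\|^4\le3V^2$. Hence

$$\mathbb{E}\delta_{t+1}^4\le\mathbb{E}\delta_t^4+6V\,\mathbb{E}\delta_t^2+3V^2\le\big(\|\delta_t\|_4^2+3V\big)^2.$$

It follows that $\|\delta_t\|_4\le\|\mathbf{w}_{t_0}-\mathbf{w}^\star\|_4+\sqrt{3VT}$ for $t_0\le t\le T$. Finally,

$$y\|\mathbf{g}^{(j)}\|^2\le yG^2\le2L^2(R+y)^3\le2L^2(3R+\delta_t)^3.$$

Taking expectations and using $\|3R+\delta_t\|_3\le3R+\|\delta_t\|_4$ completes the proof. ∎
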